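# How Many Price Changes Does It Take to Price against a Budget and ROI Constrained Buyer?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller posts prices for $T$ periods to a value-maximizing buyer with budget and return-on-investment (ROI) constraints. Golrezaei, Jaillet, Liang and Mirrokni learn the best price by an episodic binary search, which uses $\Theta(\log T)$ constant-price episodes when prices range over an interval. We determine how far this number can be reduced. We assume that the buyer's budget rate, and her expected surplus at the highest allowed price, are at least a known positive constant.

Against a best-responding buyer with at most $N\ge2$ possible values, and for fixed $N$ and $K$, the minimax regret with $K$ episodes is linear if $K\le 2N-2$. Otherwise it is $T^{2/(K-2N+4)}$ up to a logarithmic factor. In particular, regret $\tilde O(\sqrt T)$ takes exactly $2N$ episodes. When $N$ is unrestricted and $\ln T\ll R\ll T$, the number of episodes necessary and sufficient for regret $R$ is
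$$(1+o(1))\,\frac{\ln(T/R)}{\min\{\ln\ln(T/R),\ \tfrac12\ln(R/\ln T)\}}.$$
For polynomial regret targets, we also find the required number of episodes against buyers who only approximately best respond. All of these upper bounds come from one algorithm, a self-correcting secant method applied to the buyer's odds of rejection.

**Key words:** online advertising, pricing, return-on-investment, limited price changes, lower bounds

## 1. Introduction

Automated advertisers need time to adjust to a new price. A platform that learns from their purchases must therefore hold each price for many periods, and each change makes the advertiser's algorithm adjust again. The number of such constant-price *episodes* is a natural second measure of a pricing algorithm, alongside regret.

Golrezaei et al. (2023), henceforth GJLM, design an episodic algorithm for a buyer with budget and ROI constraints. They prove that revenue is a bell-shaped function of price, and they locate its peak among $M$ prices by binary search. For an interval of prices they take $M=T$. This gives up to about $2\log_2T$ episodes, with stated regret $\tilde O(T^{1/2+\epsilon})$ against a best-responding buyer. If each episode revealed only a comparison, logarithmically many would be unavoidable. But an episode also reveals a purchase rate, and the buyer's constraints tie together the rates at different prices. This leads to the following question:

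*How few episodes suffice to reach a given regret against a budget and ROI constrained buyer?*

**Main contributions.** We answer this question for an interval of prices, under a quantitative form of the nondegeneracy assumption of GJLM (Assumption 2.1). Our lower bounds cover randomized sellers who choose both prices and episode lengths adaptively, subject to a hard cap on the number of episodes.

We first consider a best-responding buyer with at most $N\ge2$ possible values, and find the exact regret exponent for every fixed $N$ and number of episodes $K$. Regret is linear up to $K=2N-2$. It then falls, up to a logarithmic factor, to $T^{2/3}$ at $K=2N-1$, to $T^{1/2}$ at $K=2N$, to $T^{2/5}$ at $K=2N+1$, and so on. The regret of GJLM can thus be reached with a number of episodes that does not grow with $T$.

When $N$ is unrestricted, we find the required number of episodes including its leading constant. Some special cases are:

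| Regret target | Episodes necessary and sufficient, up to a factor $1+o(1)$ |
|---|---|
| $T^a$, $0<a<1$ | $(1-a)\ln T/\ln\ln T$ |
| $(\ln T)^a$, $a\ge3$ | $\ln T/\ln\ln T$ |
| $(\ln T)^a$, $1<a<3$ | $\frac{2}{a-1}\ln T/\ln\ln T$ |

For these targets, binary search can be improved by a factor of order $\log\log T$, and by no more. The transition at regret $\ln^3T$ separates two obstacles. Above it, the seller is limited by the unknown shape of the value distribution, even if purchase rates are observed exactly. Below it, she is limited by sampling noise.

Finally, we treat the $\xi$-adaptive buyers of GJLM. For any fixed $a\in(1-\xi,1)$, the number of episodes needed for regret $T^a$ is $\min\{2N+O(1),\ (1-a+o(1))\ln T/\ln\ln T\}$.

### 1.1. Literature review

**Pricing against constrained and regular buyers.** The model, the benchmark and the notion of an adaptive buyer are those of GJLM. Our algorithm rests on the convexity of the reciprocal of demand, which is essentially a known property. Jiang and Skoulakis (2026) show that an ROI constrained value maximizer responds to a posted price like a quasi-linear buyer with a regular distribution. Regularity is in turn equivalent to convexity of reciprocal demand (see Ewerhart 2013). We derive the explicit form that we need, with a budget and finitely many values.

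For quasi-linear buyers, Kleinberg and Leighton (2003) give the basic regret bounds, and Singla and Wang (2023) obtain $\tilde O(\sqrt T)$ regret for regular distributions. These results do not cap the number of price changes.

**Learning with limited price changes.** With $m$ changes, Cheung et al. (2017) obtain regret of the order of the $m$-fold iterated logarithm of $T$ when demand belongs to a known finite set. Chen et al. (2020) obtain $T^{1/(m+1)}$ in a well-separated parametric model with inventory. Perakis and Singhvi (2024) obtain $\tilde O(\sqrt T)$ with $O(\log\log T)$ changes under smoothness conditions. Simchi-Levi and Xu (2019) study switching budgets in multi-armed bandits.

The demand curves here have unknown kinks, including one at the optimal price, and the rates differ. In particular, $O(\log\log T)$ changes cannot give regret $T^{0.99}$ when $N$ is unrestricted.

**Finding the root of a convex function.** Gross and Johnson (1959) study minimax search for a root from exact function values. We borrow from Radzik's (1992) analysis of Newton's method the idea that each step must reduce either the function value or the slope. Sampling until a fixed number of rare events have occurred is due to Haldane (1945). Our additions are the treatment of noise under a hard cap on episodes, and the two matching lower bounds.

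## 2. Preliminaries

**Model setup.** In each period $t\le T$, the seller posts a price $d_t\in[0,1]$ and observes only the purchase decision $z_t\in\{0,1\}$. The buyer's values are i.i.d., equal to $V_n$ with probability $g_n>0$, where $V_1>\dots>V_N>0$. She has a target ROI $\gamma\ge1$ and a budget rate $\rho>0$. The seller does not know the distribution, $\gamma$ or $\rho$.

We measure money in units of the highest allowed price, so values may exceed 1. This is a rescaling of the model of GJLM. Our hard instances have values at most 2.

**Best responses.** At price $d$, a *best-responding* buyer accepts value $V_n$ with probability $x_n$, independently across periods, where $x$ solves
$$\max_{x\in[0,1]^N}\sum_n g_nV_nx_n\quad\text{s.t.}\quad\sum_n g_n(V_n-\gamma d)x_n\ge0,\qquad d\sum_n g_nx_n\le\rho.\tag{1}$$
We write $q(d)=\sum_n g_nx_n$ for demand and $\pi(d)=d\,q(d)$ for revenue. The seller's regret is
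$$\mathrm{Reg}=T\max_{d\in[0,1]}\pi(d)-\mathbb E\sum_{t\le T}d_tz_t.$$

GJLM assume that $V_1>\gamma d$ at every allowed price. Bounds that are uniform over instances need a quantitative version of this condition.

**Assumption 2.1 (Margin).** For a known constant $\kappa\in(0,1/10]$, we have $\mathbb E[(v/\gamma-1)_+]\ge\kappa$ and $\rho\ge\kappa$.

Every instance with $V_1>\gamma$ satisfies this for some $\kappa$. We fix $\kappa$ throughout and put $B=1/\kappa$. Section 6 shows that the assumption cannot be dropped.

**Episodes.** An episode is a block of consecutive periods with one price. A seller *uses at most $K$ episodes* if she changes the price at most $K-1$ times on every sample path. Let $\mathcal R_N(K,T)$ be the minimax regret of such sellers against best-responding buyers who satisfy Assumption 2.1 and have at most $N$ values. We write $\mathcal R_\infty(K,T)$ when any finite number of values is allowed.

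**Definition 2.1 (Adaptive buyers; GJLM, Definition 4.1).** Let $\xi\in(0,1)$, and let $\phi\ge1$ be nondecreasing with $\phi(n)=O(n^{1-\xi})$. A buyer is *$\xi$-adaptive* to a seller algorithm if each episode $\mathcal E$ of that algorithm, with price $d$, satisfies
$$\Big|\,d\sum_{t\in\mathcal E}z_t-|\mathcal E|\,\pi(d)\Big|\le\phi(|\mathcal E|)\tag{2}$$
with probability at least $1-1/T$.

We apply this definition to the episodes of our own algorithm, whose lengths depend on the data. Against such buyers, Algorithm 1 is given $\phi(T)$.

## 3. Seller's Revenue and the Odds of Rejection

Define the *odds of rejection* $h$, the price $p$ and the revenue gap $\Delta$ by
$$h(d)=\frac{1-q(d)}{q(d)},\qquad p=\min\{1,\ \rho,\ \mathbb E[v]/\gamma\},\qquad\Delta(d)=p-\pi(d).$$

**Proposition 3.1.** Let $S_n=\mathbb E[(v-V_n)_+]$. Under Assumption 2.1, for all $d\in[0,1]$,
$$1+h(d)=\max\Big\{1,\ \frac d\rho,\ \max_{2\le n\le N}\frac{\gamma d-V_n}{S_n}\Big\}.\tag{3}$$
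Moreover:

1. The function $h$ is convex, nondecreasing and $B$-Lipschitz, and $1+h(d)\le\max\{1,Bd\}$.
2. It vanishes exactly on $[0,p]$, and $p\ge\kappa$. Every chord of $h$ within $[p,1]$ has slope in $[1,B]$.
3. We have $\pi(d)=d$ on $[0,p]$, and $\pi$ is nonincreasing on $[p,1]$. Hence $\max\pi=p$. For $d\ge p$, we have $\Delta(d)\le1-q(d)\le h(d)$.

The proof is in Appendix A. The seller's task is therefore to find the point where a convex function reaches zero. The line through two points of its graph to the right of $p$ crosses zero at or above $p$. Secant steps thus approach $p$ from the right, and on that side regret is bounded by the expected number of rejections.

## 4. Pricing Algorithm with Few Episodes

Our algorithm keeps an *anchor* price $x$, an estimate $a$ of $h(x)$, and a slope estimate $s$. It takes a slightly shortened secant step, so that rejections should still occur at the new price. If they do not arrive in time, some recent estimate was wrong, and the algorithm returns to the anchor.

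> **Algorithm 1: Episodic Secant Search**
>
> **Input:** episode cap $K$, accuracy $\delta\in(0,\kappa/15]$, integer $y\ge2$.
>
> Set $x=1$. Episode 1 is a restart. Let $Y$ and $A$ count the rejections and acceptances in the current episode. For $k=1,\dots,K$:
>
> 1. In a **restart** episode, post $d_k=x$ until $Y=y$.
> 2. In a **secant** episode, post $d_k=\max\{\kappa x,\ x-(1-4\delta)a/s\}$ until $Y=y$ or $A\ge y/(\delta a)$.
> 3. If the episode ends with $Y=y$, it is a **success**.
>    - Put $a_k=\min\{B,y/A\}$.
>    - After a restart, set $s=B$. After a secant episode, set $s$ to the point of $[1,B]$ closest to $\dfrac{(1+\delta)a-(1-\delta)a_k}{x-d_k}$.
>    - Set $(x,a)=(d_k,a_k)$. The next episode is a secant episode.
> 4. Otherwise it is a **timeout**. The anchor is unchanged, and the next episode is a restart.
>
> Episode $K$ ignores its stopping rule and lasts until period $T$.

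### 4.1. Regret Analysis

For a sufficiently large constant $C$ depending only on $\kappa$, let
$$\Gamma_1=\big(C(\delta+1/K)\big)^K,\qquad\Gamma_2=B\,(15B\delta)^{K-2N+2}.$$
Both theorems below assume Assumption 2.1 and a buyer with at most $N$ values.

**Theorem 4.1 (Best-responding buyers).** Let $0<\beta\le\delta^5$ and $y=\lceil5B\delta^{-2}\ln(2/\beta)\rceil$. Against a best-responding buyer, Algorithm 1 satisfies
$$\mathrm{Reg}\le2Ky+T\min\{\Gamma_1,\ \Gamma_2+K\beta\}.$$

**Theorem 4.2 (Adaptive buyers).** Let $y=\lceil B\phi(T)/\delta\rceil$. Against a $\xi$-adaptive buyer, Algorithm 1 satisfies
$$\mathrm{Reg}\le4Ky+T\min\{\Gamma_1,\Gamma_2\}.$$

The proofs are in Appendix B. Their idea is that one step multiplies $h$ by at most $O(\delta)$ plus the decrease in the logarithm of the chord slope. These decreases sum to at most $\ln B$, which gives $\Gamma_1$. They vanish when three consecutive prices lie on one piece of (3), which gives $\Gamma_2$.

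The bound through $\Gamma_1$ in Theorem 4.1 has no term $TK\beta$, because a bad estimate spoils only a constant number of episodes. We can therefore take $\beta=\delta^5$ and avoid a factor $\ln T$ in $y$. This is what makes the constant sharp for polylogarithmic regret.

## 5. Lower Bounds and the Optimal Number of Episodes

### 5.1. Two obstacles

The first lower bound holds even if every episode reveals $q(d)$ exactly.

**Theorem 5.1 (Unknown shape).** There is an absolute constant $c>0$ such that, whenever $1\le K\le2N-2$,
$$\mathcal R_N(K,T)\ge T\,(c/K)^K.$$
The same lower bound holds against $\xi$-adaptive buyers, for every $\xi$ and $\phi$.

The hard instance builds $h$ from random lines, each visible only near the root of the previous one. Each line uses one possible value of the buyer, and costs the seller two episodes.

The second bound limits the remaining episodes. Informally, an episode with $Y$ rejections improves the seller's resolution by a factor of at most order $\sqrt{1+Y}$.

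**Theorem 5.2 (Sampling noise).** For every $N\ge2$ there are constants $c_N,C_N>0$ with the following property. If $j=K-2N+2\ge1$, then $R=\mathcal R_N(K,T)$ satisfies
$$R\ge c_N\,e^{-6j}\,T\,\big(1+C_NR/j\big)^{-j/2}.$$

### 5.2. The trade-off between episodes and regret

Combining these bounds with Section 4 gives our main result. All proofs for this section are in Appendix C.

**Theorem 5.3.** Under Assumption 2.1, the following hold as $T\to\infty$.

1. **Fixed number of values.** Fix $N\ge2$ and $K\ge1$. If $K\le2N-2$, then $\mathcal R_N(K,T)=\Theta(T)$. If $K\ge2N-1$, then
$$\Omega\big(T^{2/(K-2N+4)}\big)\le\mathcal R_N(K,T)\le O\big(T^{2/(K-2N+4)}\ln T\big).$$
2. **Unrestricted number of values.** Let $R=R(T)$ satisfy $R/\ln T\to\infty$ and $T/R\to\infty$. The least $K$ with $\mathcal R_\infty(K,T)\le R$ is
$$(1+o(1))\,\frac{\ln(T/R)}{\min\{\ln\ln(T/R),\ \tfrac12\ln(R/\ln T)\}}.$$
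3. **Adaptive buyers.** Fix $\xi$, $\phi$ and $a\in(1-\xi,1)$, and let $N\ge2$ depend arbitrarily on $T$. The least number of episodes that guarantees regret at most $T^a$ against $\xi$-adaptive buyers with at most $N$ values is
$$\min\Big\{2N+O(1),\ (1-a+o(1))\frac{\ln T}{\ln\ln T}\Big\}.$$

## 6. Additional Discussions

**Finite price sets.** Theorem 4.1 of GJLM concerns a fixed instance, $M$ prices and large $T$. Its bound charges $2(\lfloor\log_2M\rfloor+1)$ exploration episodes. In that regime this count can be replaced by $2N+2$, with no knowledge of $N$ or $\kappa$. The proof is in Appendix D.

**Proposition 6.1.** Fix prices $1=D_1>\dots>D_M>0$ with $M\ge2$, an instance with $V_1>\gamma$, and $\epsilon\in(0,\xi)$. Put $E=\lceil T^{1-\xi+\epsilon}\rceil$. There is an algorithm, depending only on the prices, $E$ and $T$, with the following guarantees against a $\xi$-adaptive buyer for all large $T$:

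- With probability at least $1-(2N+3)/T$, it uses at most $2N+2$ exploration episodes of length $E$ and one exploitation episode.
- Its regret against the best of the $M$ prices is at most $(2N+2)E+\phi(T)+2N+3$.

Conversely, restricting prices to an evenly spaced grid lowers the benchmark by at most $T$ times the mesh. By Theorem 5.1, $2N-2$ episodes incur linear worst-case regret once the mesh is below a constant that depends on $N$.

**The margin is needed.** Suppose $\gamma=\rho=1$ and the buyer has a single value $V$, drawn uniformly from $[1/2,1]$. Each episode then reveals one bit, so a deterministic seller with $K$ episodes has fewer than $2^K$ possible prices. Posting $d$ loses at least $|V-d|$ per period, and so regret is $\Omega(T2^{-K})$. Averaging extends this to randomized sellers. Without Assumption 2.1, regret $R$ therefore needs $\log_2(T/R)-O(1)$ episodes.

**Open questions.** We do not determine the logarithmic factor in Theorem 5.3(1), or the exact exponent for fixed $N$ and $K$ against adaptive buyers. It would also be interesting to cap the number of episodes only in expectation.

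## References

Chen B, Chao X, Wang Y (2020) Data-based dynamic pricing and inventory control with censored demand and limited price changes. *Operations Research* 68(5).

Cheung WC, Simchi-Levi D, Wang H (2017) Dynamic pricing and demand learning with limited price experimentation. *Operations Research* 65(6).

Ewerhart C (2013) Regular type distributions in mechanism design and ρ-concavity. *Economic Theory* 53.

Freedman DA (1975) On tail probabilities for martingales. *Annals of Probability* 3(1).

Golrezaei N, Jaillet P, Liang JCN, Mirrokni V (2023) Pricing against a budget and ROI constrained buyer. *AISTATS*, PMLR 206:9282–9307. Numbering follows arXiv:2107.07725.

Gross O, Johnson SM (1959) Sequential minimax search for a zero of a convex function. *Mathematical Tables and Other Aids to Computation* 13.

Haldane JBS (1945) On a method of estimating frequencies. *Biometrika* 33(3).

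Jiang Z, Skoulakis S (2026) Revenue guarantee of anonymous pricing for mixed bidders: Bridging value and utility maximizers. arXiv:2606.30162.

Kleinberg R, Leighton T (2003) The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *FOCS*.

Perakis G, Singhvi D (2024) Dynamic pricing with unknown nonparametric demand and limited price changes. *Operations Research* 72(6).

Radzik T (1992) Newton's method for fractional combinatorial optimization. *FOCS*.

Simchi-Levi D, Xu Y (2019) Phase transitions and cyclic phenomena in bandits with switching constraints. *NeurIPS*.

Singla S, Wang Y (2023) Bandit sequential posted pricing via half-concavity. arXiv:2312.12794.

---

# Appendices

## A. Proofs for Section 3

**Proof of Proposition 3.1.** For $m\in[0,1]$, let $W(m)$ be the maximum of $\sum_ng_nV_nx_n$ over $x\in[0,1]^N$ with $\sum_ng_nx_n=m$. It is attained by accepting the highest values first. So $W$ is strictly increasing, concave and piecewise linear, and
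$$W(m)=\min_{n\le N}\,(V_nm+S_n).$$
Problem (1) has a feasible solution of mass $m$ exactly when $W(m)\ge\gamma dm$ and $dm\le\rho$. The best such solution has value $W(m)$. Hence
$$q(d)=\max\{m\in[0,1]:\ W(m)\ge\gamma dm,\ dm\le\rho\}.\tag{4}$$
The first condition says that $m(\gamma d-V_n)\le S_n$ for all $n$. For $n=1$ this always holds, because Assumption 2.1 gives $V_1>\gamma$. For $n\ge2$ we have $S_n>0$. Since $1+h=1/q$, this proves (3).

*Part 1.* Terms of (3) with $V_n\ge\gamma$ are nonpositive on $[0,1]$ and can be dropped. For the other terms, $S_n\ge\mathbb E[(v-\gamma)_+]\ge\gamma\kappa$. Thus every remaining nonconstant term, including $d/\rho$, has slope in $(0,B]$ and is at most $Bd$.

*Part 2.* By (4), $q(d)=1$ exactly when $d\le p$. Part 1 gives $h(\kappa)=0$, so $p\ge\kappa$. The constraints in (4) give $\pi(d)\le p$. For $d\ge p$ this means $h(d)\ge d/p-1\ge d-p$. Convexity then bounds every chord slope in $[p,1]$ below by 1.

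*Part 3.* On $[0,p]$ we have $q=1$. For $d>p$, the constant term of (3) is inactive, so $1/\pi(d)=(1+h(d))/d$ is a maximum of nondecreasing functions. Finally, $\Delta(d)\le d-d\,q(d)\le1-q(d)\le h(d)$ for $d\ge p$. ∎

## B. Proofs for Section 4

### B.1. Deterministic analysis

Call a completed episode $k<K$ *accurate* if its final counts satisfy $|Y-h(d_k)A|\le\delta y$. An accurate success has $y/A\le h(d_k)/(1-\delta)\le(B-1)/(1-\delta)\le B$. Therefore $a_k=y/A$, and
$$(1-\delta)a_k\le h(d_k)\le(1+\delta)a_k.\tag{5}$$
An accurate timeout has
$$h(d_k)\le2y/A\le2\delta a_{k-1}.\tag{6}$$
For a secant episode $k$, let $\sigma_k$ be the slope of the chord of $h$ over $[d_k,d_{k-1}]$.

**Lemma B.1.** Suppose episode $k-1$ is an accurate success, and either (i) it is a restart, or (ii) it is a secant episode and episode $k-2$ is accurate. Then $h(d_k)\ge3\delta a_{k-1}$. In case (ii), moreover, $1\le\sigma_k\le\sigma_{k-1}\le B$ and
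$$\frac{h(d_k)}{h(d_{k-1})}\le15B\delta+\ln\frac{\sigma_{k-1}}{\sigma_k}.\tag{7}$$

*Proof.* Let $s$ be the slope estimate after episode $k-1$. We first show that $h$ is $s$-Lipschitz on $[0,d_{k-1}]$. In case (i) this holds because $s=B$.

In case (ii), episode $k-2$ is a success, since a secant episode follows it. So (5) holds for both episodes. A price with $h>0$ exceeds $\kappa$, so the safeguard $\kappa x$ was inactive when $d_{k-1}$ was chosen. Hence $d_{k-2}-d_{k-1}\ge a_{k-2}/(2B)$. Also $a_{k-1}\le\frac32a_{k-2}$, by (5) and monotonicity of $h$.

By (5), the quotient in Step 3 is at least $\sigma_{k-1}$, and it exceeds $\sigma_{k-1}$ by at most
$$\frac{2\delta(a_{k-2}+a_{k-1})}{d_{k-2}-d_{k-1}}\le10B\delta.$$
Since $\sigma_{k-1}\in[1,B]$, it follows that
$$\sigma_{k-1}\le s\le\sigma_{k-1}+10B\delta.\tag{8}$$
Convexity now gives the Lipschitz claim.

In both cases, $h(d_k)\ge h(d_{k-1})-(1-4\delta)a_{k-1}\ge3\delta a_{k-1}$. In particular $d_k>p$, and the safeguard is inactive at $d_k$.

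In case (ii), the ordering of the slopes follows from Proposition 3.1. We have $h(d_k)=h(d_{k-1})-\sigma_k(1-4\delta)a_{k-1}/s$. By (5) and (8),
$$\frac{h(d_k)}{h(d_{k-1})}\le1-(1-5\delta)\frac{\sigma_k}{s}\le5\delta+\frac{s-\sigma_k}{s}\le5\delta+10B\delta+1-\frac{\sigma_k}{\sigma_{k-1}}.$$
This implies (7). ∎

Together with (6), the lemma yields the following fact.

**(F)** *If episode $k$ times out, then one of the episodes $k-2,k-1,k$ exists and is inaccurate.*

Let $x_k$ be the anchor after episode $k<K$, and put $x_K=d_K$. This sequence is nonincreasing. Call an index $k\in\{3,\dots,K\}$ *good* if all episodes with indices in $[k-4,k]\cap[1,K-1]$ are accurate. Put $\eta=15B(\delta+1/K)$.

**Lemma B.2.**

1. If $G$ of the indices $k\le m$ are good, then $h(x_m)\le Be^K\eta^G$.
2. If episodes $1,\dots,K-1$ are all accurate, then $\Delta(d_K)\le\min\{\Gamma_1,\Gamma_2\}$.

*Proof.* (1) Let $k$ be good. By (F), none of the episodes $k-2,k-1,k$ times out. Hence $x_{k-1}=d_{k-1}$, $x_k=d_k$, and (7) applies. Put $\ell_k=\ln(\sigma_{k-1}/\sigma_k)$.

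If $k<k'$ are both good, then $\sigma_{k'-1}\le\sigma_k$, by convexity and because anchors do not increase. So the sum of $\ell_k$ over good indices is at most $\ln B$. At all other indices, $h(x_k)$ does not increase. Thus
$$h(x_m)\le B\prod_{k\le m\text{ good}}(\eta+\ell_k)\le B\eta^G\exp\Big(\frac{\ln B}{\eta}\Big)\le Be^K\eta^G.$$

(2) There are no timeouts, so $d_1>\dots>d_K\ge p$ and $\Delta(d_K)\le h(d_K)$. If $K\le4$, then $\Gamma_1\ge1$. Otherwise, part 1 and $\eta\ge1/K$ give $h(d_K)\le Be^K\eta^{K-2}\le BK^2(e\eta)^K\le\Gamma_1$.

For $\Gamma_2$, we may assume $\Delta(d_K)>0$. On $[d_K,1]$ we then have $h>0$ and $\pi<p\le\rho$, so the first two terms of (3) are inactive. This range therefore splits into at most $N-1$ intervals on which $h$ is affine.

Apart from the first two prices in each interval, every $d_k$ shares its interval with $d_{k-1}$ and $d_{k-2}$. This gives at least $K-2(N-1)$ indices with $\sigma_k=\sigma_{k-1}$. By (7), each of them multiplies $h$ by at most $15B\delta\le1$. Hence $h(d_K)\le\Gamma_2$. ∎

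### B.2. Proof of Theorem 4.1

If $h(1)=0$, the first episode never ends and regret is zero. Assume $h(1)>0$. Every anchor then exceeds $p$, because a best responder never rejects a price $d\le p$.

Let the algorithm run without a horizon, so that its first $K-1$ episodes end almost surely. Since $\Delta\ge0$, regret is at most the expected sum of the gaps over the periods of these episodes, plus $T\,\mathbb E\Delta(d_K)$.

**Step 1: Given the past, an episode is inaccurate with probability at most $\beta$.** Write $h=h(d_k)$. If $h=0$, the episode is accurate. Otherwise, extend its responses to an infinite i.i.d. sequence, and let $M_t=Y_t-hA_t$ after $t$ of them. The increments of $M$ have mean zero, variance $h$ and absolute value at most $B$.

Let $t_0=\lceil y+2y/h\rceil$, so that $ht_0\le2By$. Suppose $|M_t|\le\delta y$ for all $t\le t_0$. Then $Y_{t_0}\ge y$, since otherwise $hA_{t_0}<2y$ and $t_0<y+2y/h$. So the episode ends by time $t_0$ and is accurate.

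Freedman's (1975) inequality states that a martingale with increments bounded by $B$ and total conditional variance at most $V$ satisfies $\mathbb P(\max_t|M_t|\ge z)\le2\exp(-z^2/(2V+2Bz/3))$. Here this bound is at most $2\exp(-\delta^2y/(5B))\le\beta$.

**Step 2: Each episode $k<K$ costs at most $2y$ in expectation.** If $d_k>p$, then $\Delta(d_k)\le1-q(d_k)$. The conditional expected cost is then at most the expected number of rejections, which is at most $y$.

If $d_k\le p$, the episode times out. By (F), this has probability at most $3\beta$. The episode has length $\lceil y/(\delta a_{k-1})\rceil$ and gap $p-d_k\le\min\{1,a_{k-1}\}$, so it costs at most $2y/\delta$. The expected contribution of this case is at most $6\beta y/\delta\le y$.

**Step 3: The last price.** Lemma B.2(2) and a union bound give $\mathbb E\Delta(d_K)\le\Gamma_2+K\beta$. It remains to show that $\mathbb E\Delta(d_K)\le\Gamma_1$. We may assume $K\ge5$ and $\eta\le1$, since otherwise $\Gamma_1\ge1$.

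Let $F$ be the number of inaccurate episodes. At least $K-4-5F$ of the indices up to $K-2$ are good. By Step 1, $\mathbb E\,\eta^{-5F}\le(1+\beta\eta^{-5})^K\le2^K$. Lemma B.2(1) therefore gives
$$\mathbb E\,h(x_{K-2})\le B(2e)^K\eta^{K-4}.\tag{9}$$

If episode $K-1$ times out, then $d_K=x_{K-2}$. If it succeeds, then $p-a_{K-1}\le d_K\le x_{K-2}$. In both cases,
$$\Delta(d_K)\le h(x_{K-2})+a_{K-1}\mathbf 1\{\text{success}\}.$$

Condition on the start of episode $K-1$, and let $r=1-q(d_{K-1})\le h(x_{K-2})$. If $r=0$, success is impossible. Otherwise, let $n$ be the time of the $y$th rejection in the extended response sequence. On success,
$$a_{K-1}=\min\Big\{B,\frac y{n-y}\Big\}\le(B+1)\frac yn\le4B\,\frac{y-1}{n-1}.$$
Moreover,
$$\mathbb E\,\frac{y-1}{n-1}=\sum_{n\ge y}\binom{n-2}{y-2}r^y(1-r)^{n-y}=r.$$
Using (9), we conclude that $\mathbb E\Delta(d_K)\le5B\,\mathbb Eh(x_{K-2})\le5B^2K^4(2e\eta)^K\le\Gamma_1$. ∎

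### B.3. Proof of Theorem 4.2

With probability at least $1-K/T$, inequality (2) holds in every episode. The complementary event adds at most $K$ to regret, so suppose that (2) always holds.

Consider an episode of length $n$ and price $d\ge p\ge\kappa$. By Proposition 3.1,
$$|Y-h(d)A|=\frac{1+h(d)}{d}\,\big|n\pi(d)-dA\big|\le B\phi(T)\le\delta y.$$
So the episode is accurate if it is completed. By induction using Lemma B.1 and (6), every price is at least $p$, and every completed episode is an accurate success.

An episode $k<K$, whether completed or cut off by the horizon, loses at most
$$n\Delta(d)+\phi(T)\le n(1-q(d))+\phi(T)\le Y+B\phi(T)+\phi(T)\le3y.$$
If episode $K$ is reached, Lemma B.2(2) shows that it loses at most $T\min\{\Gamma_1,\Gamma_2\}+\phi(T)$. Summing these bounds proves the theorem. ∎

## C. Proofs for Section 5

### C.1. A random buyer

Fix $n\ge1$ and put $b=1/(2n)$. Starting from $\varepsilon_0=1$, define
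$$w_i=\frac{b\,\varepsilon_{i-1}}{10},\qquad\varepsilon_i=\frac{b\,w_i}{720}\qquad(1\le i\le n).$$
Then $\varepsilon_n=(28800\,n^2)^{-n}$.

Let $r_0=1/2$ and $s_0=5$. Given the earlier draws, draw $(\alpha_i,s_i)$ uniformly from the rectangle $[w_i,2w_i]\times[s_{i-1}-2b,\ s_{i-1}-b]$. Define the $i$th line and its root by
$$\lambda_i(d)=\alpha_i+s_i(d-r_{i-1}),\qquad r_i=r_{i-1}-\alpha_i/s_i.$$
All slopes lie in $[4,5]$, and $1/2>r_1>\dots>r_n>0.45$. Put $h^{(i)}=\max\{0,\lambda_1,\dots,\lambda_i\}$, with $h^{(0)}=0$.

**Lemma C.1.** The function $h^{(n)}$ is the odds of rejection of a buyer who has at most $n+1$ values and satisfies Assumption 2.1. For this buyer and all $d\in[0,1]$,
$$\Delta(d)\ge\frac{1-q(d)}5\qquad\text{and}\qquad\Delta(d)\ge\frac{|\lambda_n(d)|}{20}.\tag{10}$$

*Proof.* Let $\nu_i=r_i-1/s_i\in[0.2,0.3]$, and define
$$W(m)=\min\Big\{2m,\ \min_{1\le i\le n}(\nu_im+1/s_i)\Big\}.$$
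This function is concave, has $W(0)=0$, and has at most $n+1$ pieces, all with slope at least $1/5$. Let the buyer's value be the slope of $W$ at a uniform point of $[0,1]$. Then $W$ is the function from Appendix A for this distribution.

Take $\gamma=1$ and $\rho=3/4$. Since $W(m)=2m$ for $m\le1/10$, the value 2 has probability at least $1/10$. So Assumption 2.1 holds.

Because $W(1)=r_n<\rho$, we have $p=r_n$, and the budget never binds. Equation (4) gives $1/q(d)=\max\{1,\max_is_i(d-\nu_i)\}=1+h^{(n)}(d)$.

For $d>p$, we have $\pi(d)=W(q(d))\le p-(1-q(d))/5$. Also $1-q=qh\ge\lambda_n/4$, since $1/q\le4$. For $d\le p$, we have $q=1$ and $\Delta(d)=|\lambda_n(d)|/s_n$. These facts give (10). ∎

Say that a price $d$ *misses line $i$* if $|\lambda_i(d)|>\varepsilon_i$.

**Lemma C.2.**

1. If $i\ge2$ and $d$ misses line $i-1$, then $d$ misses line $i$ and $h^{(i)}(d)=h^{(i-1)}(d)$.
2. Condition on the lines before $i$. Fix a price $x$, let $\ell=\lambda_i(x)$, and let $x'$ be any measurable function of $\ell$. With probability at least $1/2$, both $x$ and $x'$ miss line $i$.
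3. In the setting of part 2, given $\ell$, the slope $s_i$ is uniform on an interval $I_\ell$. With probability at least $1/2$, both $|\ell|>w_i/8$ and $|I_\ell|\ge w_i/8$.

*Proof.* Write $w=w_i$ and $\varepsilon=\varepsilon_i$.

(1) We have $|d-r_{i-1}|>\varepsilon_{i-1}/5=2w/b$. If $d>r_{i-1}$, then $\lambda_i(d)\ge w>\varepsilon$ and
$$\lambda_i(d)-\lambda_{i-1}(d)\le2w-b(d-r_{i-1})<0.$$
If $d<r_{i-1}$, then $\lambda_i(d)\le2w-8w/b<-\varepsilon$. In both cases, $d$ misses line $i$ and that line does not change the maximum.

(2) Put $z=x-r_{i-1}$, so that $\ell=\alpha_i+s_iz$. The pair $(\ell,s_i)$ is uniform on a parallelogram of area $wb$. Conditioning on $s_i$ shows that $\mathbb P(|\ell|\le w/8)\le1/4$.

Now fix $\ell$ with $|\ell|>w/8$, in which case $x$ misses the line. If $x'$ does not miss it, then $|\ell+s_i(x'-x)|\le\varepsilon\le|\ell|/2$. This forces $|x'-x|\ge|\ell|/10$, and so it confines $s_i$ to a set of length at most $20\varepsilon/|\ell|$.

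If $|z|\le w$, every possible $\ell$ has $|\ell|\le7w$. If $|z|>w$, every possible $\ell$ has $2|z|\le|\ell|\le7|z|$. Either way, the integral of $1/|\ell|$ over the possible values with $|\ell|>w/8$ is at most $2\ln56<9$. Therefore
$$\mathbb P\big(|\ell|>w/8\text{ and }x'\text{ does not miss}\big)\le\frac{180\,\varepsilon}{wb}=\frac14.$$

(3) The conditional law is uniform on a section of the parallelogram. The density of $\ell$ is $|I_\ell|/(wb)$, and its range has length $w+b|z|\le2b$. Hence $\mathbb P(|I_\ell|<w/8)\le1/4$. Combine this with $\mathbb P(|\ell|\le w/8)\le1/4$. ∎

### C.2. Proof of Theorem 5.1

Take $n=\lceil K/2\rceil\le N-1$. Pad the seller's run with empty episodes, so that there are exactly $2n$.

Give each episode its own sequence of independent uniform variables, and let the buyer accept when the current variable is at most $q(d)$. This produces the correct law of the seller's observations. Condition on these variables and on the seller's random seed. The $k$th price is then a deterministic function of $h(d_1),\dots,h(d_{k-1})$.

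Let $\mathcal M_i$ be the event that the first $2i$ prices posted *against $h^{(i)}$* all miss line $i$. It depends only on the first $i$ lines. Let $\mathcal M_0$ be the sure event.

Suppose that $\mathcal M_{i-1}$ holds. By Lemma C.2(1) and induction over episodes, the first $2i-1$ prices against $h^{(i)}$ equal those against $h^{(i-1)}$, and the first $2i-2$ of them miss line $i$. In particular, $d_{2i-1}$ does not depend on line $i$. The price $d_{2i}$ depends on that line only through $\lambda_i(d_{2i-1})$. By Lemma C.2(2), $\mathcal M_i$ has conditional probability at least $1/2$. Hence
$$\mathbb P(\mathcal M_i)\ge2^{-i}.\tag{11}$$

On $\mathcal M_n$, every posted price has gap at least $\varepsilon_n/20$, by (10). Against a best responder, $\mathrm{Reg}=\mathbb E\sum_t\Delta(d_t)$. So the regret averaged over the random buyer is at least
$$\frac{T\,2^{-n}\varepsilon_n}{20}=\frac T{20}(240n)^{-2n}\ge\frac T{20}(240K)^{-K-1}\ge T(c/K)^K.$$

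For adaptive buyers, use the same instances. In the first $t$ periods after the price is set to $d$, let the buyer accept exactly $\lfloor tq(d)\rfloor$ times. She satisfies (2) for every $\phi\ge1$. Her responses depend only on $h$ at the posted prices, and she pays at most $\sum_t\pi(d_t)$. The same argument therefore applies. ∎

### C.3. A limit on resolution

**Lemma C.3.** Let $\theta$ be uniform on a bounded interval $I$. Suppose that, given $\theta$ and the past, price $d$ is rejected with odds
$$h_\theta(d)=\max\{H(d),\ c_0(d)+c_1(d)\theta\},\qquad H(d)\ge0.$$
Let $\theta(d)\in\mathbb R$ be the parameter at which the two terms are equal, with $\theta(d)=\infty$ if $c_1(d)=0$.

Suppose a deterministic seller runs $j+1\ge2$ episodes of bounded, adaptively chosen lengths. Let their prices be $d_1,\dots,d_{j+1}$, and let $\bar Y$ be the expected total number of rejections. Then
$$\mathbb E\min\Big\{|I|,\ \min_k|\theta-\theta(d_k)|\Big\}\ge|I|\,e^{-6(j+1)}\big(1+\bar Y/j\big)^{-j/2}.$$

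*Proof.* Rescale so that $I=(0,1)$. Write $\theta_k=\theta(d_k)$, and let episode $k$ have length $n_k$ and $Y_k$ rejections. Define
$$\omega_k(u)=\Big(\frac1{u^2}+\frac1{(1-u)^2}+\sum_{i\le k}\frac{1+Y_i}{(u-\theta_i)^2}\Big)^{-1/2},$$
with value zero at the singular points $0,1,\theta_1,\dots,\theta_k$. The value $\omega_k(u)$ is at most the distance from $u$ to each singular point. Differentiating and using this bound shows that $\omega_k$ is 1-Lipschitz.

**Step 1: The posterior density after $k$ episodes is at most $2/\omega_k$.** Whatever the stopping rules, this density is proportional to
$$L(u)=\prod_{i\le k}h_u(d_i)^{Y_i}\,\big(1+h_u(d_i)\big)^{-n_i}.$$
Fix a nonsingular $u\in(0,1)$ and $0\le t\le\omega_k(u)/2$. As a function of the parameter, the odds at $d_i$ are affine and nonnegative within distance $|u-\theta_i|$ of $u$. Hence $h_{u\pm t}(d_i)=h_u(d_i)(1\pm e_i)$ with $|e_i|\le t/|u-\theta_i|$. It also follows that
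$$\big(1+h_{u+t}(d_i)\big)\big(1+h_{u-t}(d_i)\big)\le\big(1+h_u(d_i)\big)^2.$$
Therefore
$$L(u+t)L(u-t)\ge L(u)^2\prod_i(1-e_i^2)^{Y_i}\ge L(u)^2\Big(1-\frac{t^2}{\omega_k(u)^2}\Big)\ge\frac34L(u)^2.$$
By the inequality of arithmetic and geometric means, $L(u+t)+L(u-t)\ge L(u)$. Integrating over $t$ gives $\int_0^1L\ge L(u)\,\omega_k(u)/2$, as claimed.

**Step 2: The next price is rarely much closer than this scale.** Let $Z_k=\omega_k(\theta)/|\theta-\theta_{k+1}|$. Condition on the first $k$ episodes, which determine $\theta_{k+1}$.

Let $z\ge2$. If $Z_k\ge z$, then $\theta_{k+1}\in(0,1)$, and the Lipschitz property gives
$$\tfrac23\,\omega_k(\theta_{k+1})\le\omega_k(\theta)\le2\,\omega_k(\theta_{k+1}).$$
Such parameters $\theta$ lie in an interval of length $4\omega_k(\theta_{k+1})/z$. By Step 1, their posterior density is at most $3/\omega_k(\theta_{k+1})$. Thus $\mathbb P(Z_k\ge z)\le12/z$, and
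$$\mathbb E\ln(1+Z_k)\le\ln13+1\le4.$$

**Step 3: Summing over episodes.** Evaluated at the true parameter,
$$\frac{\omega_k^2}{\omega_{k+1}^2}=1+(1+Y_{k+1})Z_k^2\le(1+Y_{k+1})(1+Z_k)^2.$$
Also $\omega_0(\theta)\ge\theta(1-\theta)$, so $\mathbb E\ln\omega_0(\theta)\ge-2$.

Let $Q$ be the minimum in the statement. Then $Q\ge\omega_j(\theta)/(1+Z_j)$. By concavity of the logarithm,
$$\mathbb E\ln Q\ge-2-4(j+1)-\frac12\sum_{k\le j}\mathbb E\ln(1+Y_k)\ge-6(j+1)-\frac j2\ln\big(1+\bar Y/j\big).$$
The lemma follows from $\mathbb EQ\ge\exp(\mathbb E\ln Q)$. ∎

### C.4. Proof of Theorem 5.2

Take $n=N-1$, so that $K=(2n-1)+(j+1)$. Consider a seller with worst-case regret $R$, and pad her run to exactly $K$ episodes. Use the random buyer of Appendix C.1, and generate responses as in Appendix C.2.

Condition on the seller's seed, the uniform variables of the first $2n-1$ episodes, and the first $n-1$ lines. On $\mathcal M_{n-1}$, this determines $x=d_{2n-1}$. Condition also on $\ell=\lambda_n(x)$. Let $\mathcal M'$ be the event that $\mathcal M_{n-1}$ holds, $|\ell|>w_n/8$ and $|I_\ell|\ge w_n/8$. By (11) and Lemma C.2(3), $\mathbb P(\mathcal M')\ge2^{-n}$.

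On $\mathcal M'$, the conditioning determines the whole history of the first $2n-1$ episodes, and all of their prices miss line $n$. The remaining unknown $\theta=s_n$ is uniform on $I_\ell$, and
$$h(d)=\max\{h^{(n-1)}(d),\ \ell+(d-x)\theta\}.$$
So Lemma C.3 applies to the last $j+1$ episodes. Let $Q\le1$ be the minimum that appears in it.

We claim that every posted price $d$ has $|\lambda_n(d)|\ge\varepsilon_nQ$. This holds for the first $2n-1$ prices because they miss line $n$. For a later price there are three cases.

- If $h^{(n-1)}(d)>0$, then $d>r_{n-1}$, so $\lambda_n(d)\ge w_n$.
- If $|d-x|\le w_n/80$, then $|\lambda_n(d)|\ge|\ell|-5|d-x|\ge w_n/16$.
- Otherwise, $|\lambda_n(d)|=|d-x|\,|\theta-\theta(d)|\ge w_nQ/80$.

The claim follows because $\varepsilon_n\le w_n/80$.

By (10), the expected number of rejections is at most $5R$. Given $\mathcal M'$, it is therefore at most $5\cdot2^nR$. Now apply (10), Lemma C.3, and Jensen's inequality for the convex decreasing function $t\mapsto(1+t/j)^{-j/2}$:
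$$R\ge\frac{T\varepsilon_n}{20}\,\mathbb E\big[Q\,\mathbf 1_{\mathcal M'}\big]\ge\frac{T\varepsilon_n}{20}\cdot2^{-n}\cdot\frac{w_n}8\,e^{-6(j+1)}\Big(1+\frac{5\cdot2^nR}{j}\Big)^{-j/2}.$$
This holds for every seller, and by continuity it holds for the infimum over sellers. ∎

### C.5. Proof of Theorem 5.3

**Part 1.** For $K\le2N-2$, apply Theorem 5.1. Otherwise, let $j=K-2N+2$. Theorem 5.2 gives $(1+\mathcal R_N)^{1+j/2}=\Omega(T)$, which is the lower bound. For the upper bound, apply Theorem 4.1 with $\delta=T^{-1/(j+2)}$ and $\beta=T^{-5}$. Then $Ky=O(T^{2/(j+2)}\ln T)$ and $T(\Gamma_2+K\beta)=O(T^{2/(j+2)})$.

**Part 2.** Put $L=\ln(T/R)$ and $\Lambda=\min\{\ln L,\ \frac12\ln(R/\ln T)\}$. Both $\Lambda$ and $L/\Lambda$ tend to infinity. Fix $\epsilon\in(0,1/4)$.

For the upper bound, apply Theorem 4.1 with
$$\delta=e^{-(1-\epsilon)\Lambda},\qquad\beta=\delta^5,\qquad K=\lceil(1+3\epsilon)L/\Lambda\rceil.$$
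For large $T$ we have $K\ge L/\ln L\ge L^{1-\epsilon}\ge1/\delta$. Hence
$$T\Gamma_1\le T(2C\delta)^K\le T\exp\big(-(1-\epsilon-o(1))(1+3\epsilon)L\big)=o(R).$$
Also
$$Ky=O(L\delta^{-2})=O\big(\ln T\cdot(R/\ln T)^{1-\epsilon}\big)=o(R).$$
So this $K$ suffices.

For the lower bound, suppose $\mathcal R_\infty(K,T)\le R$. Theorem 5.1 gives $K\ln(K/c)\ge L$, and so $K\ge(1-o(1))L/\ln L$. This settles the case $\Lambda=\ln L$.

In the other case, $R\le\ln^3T$, and so $L\sim\ln T$. Theorem 5.2 with $N=2$ and $j=K-2$ gives
$$L\le O(1)+6j+\frac j2\ln\big(1+C_2R/j\big).$$
The right side increases with $j$. At $j=(1-\epsilon)L/\Lambda$, the logarithm equals $2\Lambda+O(\ln\Lambda)$, so the right side equals $(1-\epsilon+o(1))L<L$. Therefore $K\ge(1-\epsilon)L/\Lambda$ for large $T$. Letting $\epsilon\to0$ completes this part.

**Part 3.** Put $\epsilon=a-(1-\xi)>0$, and apply Theorem 4.2 with $\delta=T^{-\epsilon/2}$. For $K\le\ln T$ we have $4Ky=o(T^a)$.

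The choice $K=2N-2+\lceil2/\epsilon\rceil$ gives $T\Gamma_2=O(1)$. A suitable $K=(1-a+o(1))\ln T/\ln\ln T$ gives $T\Gamma_1\le T(2C/K)^K\le T^a/2$. The smaller of these two choices is at most $\ln T$ for large $T$, and so it suffices.

Conversely, suppose $K$ episodes guarantee regret $T^a$. Either $K\ge2N-1$, or Theorem 5.1 gives $(c/K)^K\le T^{a-1}$. The latter implies $K\ge(1-a-o(1))\ln T/\ln\ln T$. ∎

## D. Proofs for Section 6

**Proof of Proposition 6.1.** The instance satisfies Assumption 2.1 for some $\kappa$, so Proposition 3.1 applies.

First suppose that an episode reveals $h$ exactly. Test $D_1$ and then $D_2$. After that, test the largest allowed price not exceeding the root of the line through the last two tested points of $h$. Stop at the first tested price with $h=0$.

By convexity, each such root is at least $p$. If no allowed price lies at or below a root, then all allowed prices exceed $p$. In that case $D_M$ is optimal, and we commit to it. Otherwise, the search stops at the largest allowed price not exceeding $p$. By Proposition 3.1(3), this price or the next higher one is optimal. Test the higher one, if it exists, and commit to the better of the two.

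Formula (3) has $N$ nonconstant lines. The tests at which a given line is active are consecutive. After two such tests, every later price in the search lies where that line is at most 1. So at most $2N$ tests in the search have $h>0$, and there are at most $2N+2$ tests in total.

Now replace each test by an episode of length $E$, and use empirical odds and revenues. Treat an estimate of $h$ as zero if it is at most $1/\ln T$, and add $1/\ln T$ to each computed root. Commit to any price if a step is undefined.

Under (2), all estimation errors are $O(E^{-\xi})=o(1/\ln T)$, with constants that depend on the instance. The instance and the finite price set are fixed. So, for large $T$, the algorithm tests the same prices as the exact procedure and commits to an optimal one.

Inequality (2) fails in one of the first $2N+3$ episodes with probability at most $(2N+3)/T$. This event adds at most $2N+3$ to regret. Otherwise, exploration costs at most $(2N+2)E$ and exploitation costs at most $\phi(T)$. ∎
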